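# Limits of Optimality-preserving Reduction of Chemical Reaction Networks: Open-loop Control under Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chemical reaction network whose kinetic rates are control inputs can often be lumped into a much smaller network with the same optimal costs. Larsen et al. proved this for the deterministic model with a known initial state and for the stochastic model with state feedback. We show that it fails when one schedule of rates must be fixed in advance, in the presence of molecular noise or an uncertain initial state. Their protein-interaction network with $n$ binding sites lumps from $2^n+1$ species to $n+2$. If its rate intervals have positive length, we prove that the open-loop problem admits no exact reduction: an encoding of initial states that determines all optimal costs on the lumped variables cannot save a single coordinate. This holds for integer encodings of linear growth in the stochastic model, and for continuous encodings of the protein concentrations in the deterministic model with at least three possible ligand doses. We also determine what lumping still guarantees. If the lumped network creates no mass, the original open-loop optimum lies between the lumped feedback optimum and the lumped open-loop optimum. For every such lumped network, every value strictly between these bounds occurs, both in the stochastic model and in the deterministic model with finitely many possible initial states.

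## I. Introduction

Light, drugs and vaccination campaigns all steer a biological population by changing the speed of its reactions. A common model for this is a chemical reaction network (CRN) whose kinetic rates may be chosen from given intervals. The model can be read as a continuous-time Markov chain (CTMC) on molecule counts, or as a system of polynomial ordinary differential equations (ODEs) on concentrations. Optimal control is expensive under either reading, because a single protein can give rise to exponentially many species.

Larsen, Toller, Tribastone, Tschaikowski and Vandin [1] showed how to avoid much of this expense. Their algorithm finds a partition of the species, called a species equivalence, and builds a lumped network with one species per block. Every cost that depends only on block sums has the same optimum in both networks. In the ODE model this holds for each known initial state. In the CTMC model it holds when the rates may depend on the current state.

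In both settings the controller knows the state at all times. In practice it often does not. A schedule applied to a cell culture is the same for every cell, whatever the initial contents of the cell and whichever reactions happen to fire in it. Since [1] treats control and uncertainty as two applications of one reduction, it is natural to ask whether some reduction handles open-loop control under uncertainty.

In this paper we give a negative answer, summarized in Table I. Specifically, we:

- bound the open-loop optimum of the original network by the feedback and open-loop optima of the lumped network, provided that the latter creates no mass (Proposition 1);
- show that these bounds are tight for every such lumped network and every cost, in the CTMC model and in the ODE model with finitely many initial states (Theorem 1);
- prove that, in the CTMC model, an integer encoding of linear growth that preserves all open-loop optima needs one coordinate for each species of each block with a suitable controlled first-order reaction (Theorem 2);
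- prove that, in the ODE model of the $n$-site protein with controlled association rates and at least three possible ligand doses, a continuous encoding that preserves all worst-case optima needs $2^n$ coordinates (Theorem 3).

The last two results have a common cause. The species of a block can be driven at different rates. Along a single known trajectory only the mean of these rates matters. Under uncertainty their second moment matters too, and the attainable second moments reveal the subset sums of the initial amounts in the block.

| Model | Control | Size of an exact reduction |
|---|---|---|
| CTMC | state feedback | $n+2$ species suffice [1] |
| CTMC | open loop | $2^n+1$ species are needed |
| ODE, known dose | open loop | $n+1$ protein variables suffice [1] |
| ODE, three or more doses | open loop, worst case | $2^n$ protein variables are needed |

*Table I. The $n$-site protein-interaction network with rate intervals of positive length. The lower bounds refer to the encodings of Theorems 2 and 3.*

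*Related work.* The method of [1] combines species lumping of stochastic CRNs [2] with lumping of uncertain CTMCs [3]. For positive bilinear systems with a known initial state, [4] characterizes the proper lumpings that preserve optimal costs. The closest negative result we know is due to Eilertsen et al. [5]. They show that a linear lumping valid for an open set of constant rates can only discard non-reactant species or use stoichiometric first integrals. That result concerns trajectories at fixed parameters, and does not restrict optimal values, as [1] demonstrates. Our bounds concern optimal values and cover nonlinear encodings. Zhang, Hartmann and von Kleist [6] show, for Lipschitz costs and fixed switching times, that open-loop control of a jump process becomes as good as feedback in the large-population limit. Our stochastic results concern finite populations. Steering a family of systems with one input is the subject of ensemble control [7].

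Three known ideas enter our proofs. Unequal success probabilities reduce the variance of a sum of independent trials [8]. The Borsuk–Ulam theorem bounds the dimension of continuous encodings [9]. A time-varying finite memory can test hypotheses with vanishing error [10], and one spare memory state suffices [11]. The construction behind Theorem 1 realizes this last idea with reactions that a lumping cannot see.

*Paper outline.* Section II defines the models and their values. Section III proves the two bounds and their tightness. Section IV proves the lower bounds on size, and Section V applies them to the case studies of [1]. Section VI concludes, and Section VII supplies the deferred proof of Proposition 2.

## II. Controlled CRNs

A *controlled CRN* (CCRN) has a finite set $\mathcal S$ of species and finitely many reactions $r=\rho\to\pi$, where $\rho\neq\pi$ belong to $\mathbb N_0^{\mathcal S}$. Each reaction has a rate $\alpha_r$ that is chosen, independently of the others, from an interval $[\underline\alpha_r;\overline\alpha_r]\subset\mathbb R_{\ge0}$. The reaction is *controlled* if $\underline\alpha_r<\overline\alpha_r$. Reactions with $\overline\alpha_r=0$ are ignored.

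- In the stochastic model, $r$ takes the state $\sigma\in\mathbb N_0^{\mathcal S}$ to $\sigma+\pi-\rho$ at rate $\alpha_rh_\rho(\sigma)$, where $h_\rho(\sigma)=\prod_A\binom{\sigma_A}{\rho_A}$.
- In the deterministic model, $\partial_tv=f(v,\alpha)=\sum_r\alpha_rh_\rho(v)(\pi-\rho)$ on $\mathbb R_{\ge0}^{\mathcal S}$, where $h_\rho(v)=\prod_Av_A^{\rho_A}/\rho_A!$.

A CCRN is *regular* if no control makes its CTMC explode. It is *bounded* if its species can be given positive masses so that no reaction increases the total mass. In a bounded CCRN every reaction has a reactant, each CTMC state reaches finitely many states, and ODE solutions stay in a compact set.

For a partition $\mathcal H$ of $\mathcal S$, let $\Pi:\mathbb R^{\mathcal S}\to\mathbb R^{\mathcal H}$ be the map of block sums. The following restates the notions of [1, Sec. III].

**Definition 1 (Species Equivalence).** For $\hat\pi\neq\Pi\rho$, let $\mathcal R(\rho,\hat\pi)$ be the set of reactions $\rho\to\pi$ with $\Pi\pi=\hat\pi$. The partition $\mathcal H$ is a *species equivalence* if the interval
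$$\sum_{r\in\mathcal R(\rho,\hat\pi)}[\underline\alpha_r;\overline\alpha_r]$$
depends on $\rho$ only through $\hat\rho=\Pi\rho$. The *lumped CCRN* has a species $A_H$ for each block $H$, and it has the reaction $\hat r=\hat\rho\to\hat\pi$ with this interval. The reactions in $\mathcal R(\rho,\hat\pi)$ *lie over* $\hat r$. Reactions with $\Pi\rho=\Pi\pi$ are *hidden*, and all others are *visible*.

Vandermonde's identity in the stochastic model, and the multinomial theorem in the deterministic one, give $\sum_{\Pi\rho=\hat\rho}h_\rho(x)=h_{\hat\rho}(\Pi x)$. In state $x$, the reactions over $\hat r$ therefore have total rate
$$\sum_{\Pi\rho=\hat\rho}h_\rho(x)\sum_{r\in\mathcal R(\rho,\hat\pi)}\alpha_r=a_{\hat r}\,h_{\hat\rho}(\Pi x).\tag{1}$$
The *effective rate* $a_{\hat r}$ is a weighted average of the inner sums, so it lies in the interval of $\hat r$.

As in [1], a cost consists of a horizon $T>0$ and nonnegative functions $L$ and $K$ of the lumped state, which we take continuously differentiable:
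$$J=\int_0^TL(t,\Pi x(t))\,dt+K(\Pi x(T)).$$

**Definition 2 (Open-loop and Feedback Values).** For an initial state $\sigma$ of the stochastic model, set
$$V(\sigma)=\inf_{\alpha(t)}\mathbb E\,J,\qquad W(\sigma)=\inf_{\alpha(t,\cdot)}\mathbb E\,J.$$
The first infimum is over measurable functions of time, and the second is over measurable functions of time and the current state. For a compact set $I$ of initial states of the deterministic model, set
$$V(I)=\inf_{\alpha(t)}\ \sup_{v(0)\in I}J,\qquad W(I)=\sup_{v(0)\in I}\ \inf_{\alpha(t)}J.$$
We call $V$ the *open-loop value* and $W$ the *feedback value*. An *initial datum* $Z$ is either a state $\sigma$ or a set $I$. Hats mark the values of the lumped CCRN.

**Remark 1.** The stochastic control system of [1] lets every transition rate of the CTMC vary on its own, which amounts to state feedback. Thus Theorems 2 and 4 of [1] concern $W$. If $I$ is a singleton, then $V(I)=W(I)$.

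## III. Lumping under Open-loop Control

A small network already shows that lumping does not preserve $V$.

**Example 1.** Give the reactions $A_1+E\to P+E$ and $A_2+E\to P+E$ the interval $[0;\kappa]$. Merging $A_1$ and $A_2$ is a species equivalence, and the lumped CCRN is $A+E\to P+E$. Let $T=1$ and $L=0$. The goal is to convert exactly half of the substrate. In the original network, we run one reaction at rate $\kappa$ and switch the other off.

- Start the CTMC from $NA_1+NA_2+E$. Charge $0$ if exactly $N$ molecules of $P$ are produced, and $1$ otherwise. Then $V\le Ne^{-\kappa}$. In the lumped network the output is binomial with $2N$ trials, so $\hat V\ge1-\binom{2N}{N}4^{-N}$.
- Start the ODE from $v_{A_1}=v_{A_2}=\frac12$, $v_P=0$ and $v_E\in\{1,2\}$, and let $K=(v_P-\frac12)^2$. Then $V\le e^{-2\kappa}/4$. In the lumped network the two outputs are $1-p$ and $1-p^2$ for some $p\in(0;1]$, so $\hat V\ge(\sqrt5-2)^2/4$.

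### A. Bounds from the Lumped CCRN

The equality in the next statement is the optimality preservation of [1]. We include a direct proof because its notation is needed later. The lifting of controls is the one used in [3], [4].

**Proposition 1.** Let $\mathcal H$ be a species equivalence whose lumped CCRN is bounded. For every cost and every initial datum $Z$,
$$\hat W(\Pi Z)=W(Z)\le V(Z)\le\hat V(\Pi Z).$$

*Proof.* Clearly $W\le V$. Suppose that a lumped control places the rate of $\hat r$ at the fraction $\theta_{\hat r}\in[0;1]$ of its interval. Give each reaction $r$ over $\hat r$ the rate $\underline\alpha_r+\theta_{\hat r}(\overline\alpha_r-\underline\alpha_r)$. All inner sums in (1) then equal the lumped rate, so $\Pi x$ follows the lumped dynamics. This proves $V\le\hat V$ and $W\le\hat W$.

It remains to prove $W\ge\hat W$. In the deterministic model, (1) shows that $\Pi v$ solves the lumped ODE with the effective rates as its control, and the inequality follows.

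In the stochastic model, let $\mathcal Y$ be the finite set of lumped states reachable from $\Pi\sigma$. Let $w$ solve the Bellman equation
$$-\partial_tw(t,y)=L(t,y)+\min_a\Gamma(t,y,a),\qquad w(T,y)=K(y),$$
for $y\in\mathcal Y$. Here $a$ ranges over the box of lumped rates, and
$$\Gamma(t,y,a)=\sum_{\hat r}a_{\hat r}h_{\hat\rho}(y)\big(w(t,y+\hat\pi-\hat\rho)-w(t,y)\big).$$
This is a finite system of Lipschitz ODEs, so it has a unique $C^1$ solution. Take any control of the original CTMC, and let $Y_t$ be the lumped state and $a_t$ the vector of effective rates. Dynkin's formula gives
$$\mathbb EJ-w(0,\Pi\sigma)=\int_0^T\mathbb E\Big[\Gamma(t,Y_t,a_t)-\min_a\Gamma(t,Y_t,a)\Big]dt\ \ge0.\tag{2}$$
The same formula for the lumped CTMC, with a minimizing feedback, shows that $w(0,\Pi\sigma)=\hat W(\Pi\sigma)$. ∎

### B. Tightness of the Bounds

We now show that the lumped CCRN gives no better bounds on $V$. We attach to every molecule a label that names a control action. Hidden reactions, driven in open loop, then compute the correct label.

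**Definition 3 (Labelled CCRN).** Let $\hat{\mathcal C}$ be a bounded CCRN with $m$ controlled reactions. Let $\Omega$ be the set of the $2^m$ vertices of its box of rates, and fix $o\in\Omega$. For $\Lambda\ge0$, the CCRN $\mathcal C_\Lambda$ has a species $A^\eta$ for each species $A$ of $\hat{\mathcal C}$ and each label $\eta\in\Omega\cup\{*\}$. The map $\Pi$ forgets labels, and $y^\eta$ denotes the vector $y$ with all molecules labelled $\eta$. The reactions are as follows.

1. For each reaction $\hat r=\hat\rho\to\hat\pi$ and each $\rho$ with $\Pi\rho=\hat\rho$, there is one visible reaction with the interval of $\hat r$. It is $\rho\to\hat\pi^\omega$ if $\rho=\hat\rho^\omega$ for some $\omega\in\Omega$, and $\rho\to\hat\pi^o$ otherwise.
2. For all species $A,C$ of $\hat{\mathcal C}$, all $\omega\in\Omega$ and all labels $\eta$, there are hidden reactions with interval $[0;\Lambda]$:
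$$A^\omega\to A^*,\qquad A^*\to A^\omega,\qquad A^*+C^\eta\to A^\omega+C^\eta.$$

By Definition 1, forgetting labels is a species equivalence of $\mathcal C_\Lambda$ with lumped CCRN $\hat{\mathcal C}$. Its blocks have $2^m+1$ species. The construction does not depend on the cost or on the population size.

The next result says that the hidden reactions can write any function of the lumped state into the labels.

**Proposition 2.** Fix one of the two models, a finite set $\mathcal Y$ of lumped states, a map $\mu:\mathcal Y\to\Omega$ and $\varepsilon>0$. There is a piecewise constant schedule of nonnegative hidden rates on $[0;1]$ with the following property. Suppose that only hidden reactions run, starting from any $x$ with $\Pi x=y\in\mathcal Y$. In the stochastic model, the final state is $y^{\mu(y)}$ with probability at least $1-\varepsilon$. In the deterministic model, it is within $\varepsilon$ of $y^{\mu(y)}$.

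*Proof.* See Section VII. ∎

**Theorem 1 (Tightness).** Let $\hat{\mathcal C}$ be a bounded CCRN and fix any cost. Let $\hat Z$ be a state of its stochastic model or a finite set of states of its deterministic model. Let $V_\Lambda$ be the open-loop value of $\mathcal C_\Lambda$ at $\hat Z^o$. Then $V_\Lambda$ is continuous and nonincreasing in $\Lambda$, and
$$V_0=\hat V(\hat Z),\qquad\lim_{\Lambda\to\infty}V_\Lambda=\hat W(\hat Z).$$
Hence every number in $(\hat W(\hat Z);\hat V(\hat Z)]$ is the open-loop value of a CCRN that lumps to $\hat{\mathcal C}$.

*Proof.* Monotonicity is clear. For $\Lambda'<\Lambda$, truncating the hidden rates at $\Lambda'$ changes them by at most $\Lambda-\Lambda'$. Gronwall's inequality, applied to the finite forward equation or to the ODE, then gives continuity. If $\Lambda=0$, all molecules keep the label $o$, and the network behaves as a copy of $\hat{\mathcal C}$. Thus $V_0=\hat V$.

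By Proposition 1, it remains to find controls with bounded hidden rates whose cost is arbitrarily close to $\hat W$. We keep the visible rates constant. The reaction $\hat\rho^\omega\to\hat\pi^\omega$ gets the rate $\omega_{\hat r}$, and all other visible reactions get their lower bounds. While the hidden reactions are off, a state $y^\omega$ keeps its label and evolves like $\hat{\mathcal C}$ under the constant control $\omega$.

*Stochastic model.* Take $\mathcal Y$, $w$ and $\Gamma$ from the proof of Proposition 1, and a grid $t_i=i\delta$ on $[0;T]$ with $\delta<1$. Since $\Gamma$ is linear in $a$, some vertex $\mu_i(y)\in\Omega$ minimizes $\Gamma(t_i,y,\cdot)$. Take the schedule of Proposition 2 for $\mu_i$ and $\varepsilon=\delta$, and speed it up to fit into $[t_i;t_i+\delta^2]$. Switch the hidden reactions off for the rest of $[t_i;t_{i+1}]$.

The total visible rate is at most a constant $q$ that does not depend on the hidden rates. The chain can be coupled with the hidden-only chain so that they agree from $t_i$ until the next visible reaction. For $t\in[t_i+\delta^2;t_{i+1}]$, all labels therefore equal $\mu_i(Y_t)$ with probability at least $1-(q+1)\delta$.

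On this event $\Gamma(t,Y_t,a_t)=\Gamma(t,Y_t,\mu_i(Y_t))$. Since $w$ is Lipschitz in $t$, the bracket in (2) is then $O(\delta)$. The bracket is always bounded by a constant, and the excluded times have total length $T\delta$. So (2) gives $\mathbb EJ\le\hat W+O(\delta)$.

*Deterministic model.* Fix $\varepsilon>0$. The lumped ODE is affine in the control. By the chattering lemma [12], each of its solutions is a uniform limit of solutions whose controls take values in $\Omega$ and are constant on the cells of a uniform grid. Choose a grid $t_0<\dots<t_N$ on which every $y\in\hat Z$ has such a control of cost at most $\hat W+\varepsilon$.

Let $\mathcal Y_i$ be the finite set of states reachable from $\hat Z$ at time $t_i$ under all $\Omega$-valued controls on this grid. Dynamic programming gives the least remaining cost $c_i(y)$ and an optimal action $\mu_i(y)\in\Omega$ for each $y\in\mathcal Y_i$. We prove the following claim by backward induction on $i$.

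> For each $\zeta>0$ there is one bounded hidden schedule on $[t_i;T]$ whose remaining cost is below $c_i(y)+\zeta$ from every state $v$ with $\Pi v=y\in\mathcal Y_i$.

The case $i=N$ is trivial. For $i<N$, take the schedule for $i+1$ and $\zeta/2$. For $t\in[t_i;t_{i+1}]$, let $F(t,v)$ be the remaining cost from $v$ at time $t$ when the hidden reactions are off until $t_{i+1}$ and follow that schedule afterwards. The function $F$ is continuous, and
$$F(t_i,y^{\mu_i(y)})<c_i(y)+\zeta/2\qquad\text{for all }y\in\mathcal Y_i.$$
Now insert the schedule of Proposition 2 for $\mu_i$ and an error $\varepsilon'$, sped up to fit into $[t_i;t_i+\tau]$. On the original time scale of that schedule, the visible reactions are a perturbation of size $O(\tau)$. The state at $t_i+\tau$ is thus within $\varepsilon'+O(\tau)$ of $y^{\mu_i(y)}$, uniformly on the compact set $\{v\ge0:\Pi v=y\}$. The running cost incurred meanwhile is $O(\tau)$. Choosing first $\varepsilon'$ and then $\tau$ small proves the claim.

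The case $i=0$ gives $V_\Lambda\le\hat W+\varepsilon+\zeta$ for large $\Lambda$. ∎

**Remark 2.** In the deterministic model, the block size $2^m+1$ is optimal up to one. Consider the reactions $A\to P_i$ with interval $[0;1]$, together with inert species $E_i$, for $1\le i\le m$. Start from $y_A=1$, $y_P=0$ and an unknown $y_E=\omega\in\{0,1\}^m$. Let $L=0$ and $K=\|y_P-Ty_E\|_2^2$. The constant control $\omega$ shows that $\hat W=O(T^4)$.

Take any CCRN that lumps to this one and has fewer than $2^m$ species over $A$. At each time, each of these species has a vector of total rates in $[0;1]^m$, and some vertex has $\ell_1$-distance at least $\frac12$ from all these vectors. One vertex $\omega$ has this property for a total time of at least $2^{-m}T$. The distance to $\omega$ is affine on the cube. In scenario $\omega$ we therefore get $\|y_P(T)-T\omega\|_1\ge2^{-m-1}T-O(T^2)$. For small $T$, this bounds $V-\hat W$ away from zero, uniformly over all such CCRNs.

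## IV. Lower Bounds for Optimality-preserving Reduction

Theorem 1 leaves open whether some other small model, perhaps not a lumping, preserves the open-loop values. To rule this out, we ask how much of the initial state such a model must retain.

**Definition 4 (Sufficient Encoding).** Two initial states are *indistinguishable* if their open-loop values agree for $L=0$, all horizons $T$ and all final costs $K$ on the lumped state. A map $\phi$ on initial states is a *sufficient encoding* if states with the same image are indistinguishable.

Suppose that a reduced model is started from $\phi(x)$ and returns the open-loop value of $x$. Then $\phi$ is sufficient, whatever the dynamics, controls and costs of that model, provided that they do not otherwise depend on $x$. For feedback values, the corresponding encoding in [1] is $\Pi$.

Both lower bounds rest on one observation. Fix a block $H$, numbers $\underline u<\overline u$, and $x\in\mathbb R_{\ge0}^H$ with total $M$. Define
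$$G(x)=\Big\{(g_1,g_2)=\Big(\sum_{A\in H}x_Au_A,\ \sum_{A\in H}x_Au_A^2\Big):u\in[\underline u;\overline u]^H\Big\}.$$
This set is compact and depends continuously on $x$ in the Hausdorff metric. It satisfies $G(cx)=cG(x)$ for $c>0$.

Let $\Sigma(x)$ be the set of subset sums of $x$. Given an ordering of $H$, call $x$ *superincreasing* if $x_i>x_1+\dots+x_{i-1}$ for all $i\ge1$.

**Proposition 3.** Put $\Delta=(\underline u+\overline u)g_1-M\underline u\,\overline u-g_2$ and $z_s=M\underline u+(\overline u-\underline u)s$. Then
$$s\in\Sigma(x)\iff\min_{G(x)}\big[(g_1-z_s)^2+\Delta\big]=0.\tag{3}$$
Moreover, two superincreasing vectors on $H$ with the same set of subset sums are equal.

*Proof.* We have $\Delta=\sum_Ax_A(u_A-\underline u)(\overline u-u_A)\ge0$. It vanishes exactly when $u_A\in\{\underline u,\overline u\}$ for all $A$ with $x_A>0$. In that case $g_1=z_s$, where $s$ is the sum of the $x_A$ with $u_A=\overline u$. This proves (3). If $x$ is superincreasing, then $x_i$ is the least subset sum above $x_1+\dots+x_{i-1}$, which determines $x$ inductively. ∎

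### A. Stochastic Model

The *jump* of a lumped reaction $\hat\rho\to\hat\pi$ is $\hat\pi-\hat\rho$.

**Definition 5 (Drained Block).** A block $H$ is *drained* if the lumped CCRN has a controlled reaction $A_H\to\hat\pi$ such that $A_H$ does not occur in $\hat\pi$, and no other lumped reaction has the jump $\gamma=\hat\pi-A_H$ or the jump $2\gamma$.

**Theorem 2 (Stochastic Lower Bound).** Let $\mathcal H$ be a species equivalence of a regular CCRN. Let $\phi:\mathbb N_0^{\mathcal S}\to\mathbb Z^k$ be a sufficient encoding with $|\phi(\sigma)|=O(1+|\sigma|)$. Then
$$k\ \ge\ \nu:=|\mathcal H|+\sum_{H\text{ drained}}(|H|-1).$$

The growth condition holds for every integer matrix $\phi$. It also holds whenever the reduced network starts with a number of molecules at most linear in the original number. Some condition is needed, since $\mathbb N_0^{\mathcal S}$ injects into $\mathbb Z$.

*Proof.* Any nonnegative function on the integer lattice extends to a smooth nonnegative function, so we specify costs only on the lattice.

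*Step 1: the values determine $y=\Pi\sigma$.* Let $K$ be $0$ at one lattice point and $1$ at the others. As $T\to0$, $V(\sigma)$ tends to $0$ if that point is $\Pi\sigma$, and to $1$ otherwise.

*Step 2: the values determine $\Sigma(\sigma|_H)$ for each drained block $H$.* Let $\hat r$ be the reaction of Definition 5, and let $[\underline u;\overline u]$ be its interval. For $A\in H$, let $u_A(t)$ be the sum of the rates of the reactions over $\hat r$ with reactant $A$. By Definition 1, these sums range independently over $[\underline u;\overline u]$. Let $\bar u_A$ be their averages over $[0;T]$, and set
$$g_1=\sum_{A\in H}\sigma_A\bar u_A,\qquad g_2=\sum_{A\in H}\sigma_A\bar u_A^2.$$
The pair $(g_1,g_2)$ ranges exactly over $G(\sigma|_H)$.

We expand $p_i=\mathbb P\{Y_T=y+i\gamma\}$ for $i=1,2$. Only finitely many states are within two firings of $\sigma$. Three or more firings therefore have probability $O(T^3)$. A given sequence of at most two firings has probability equal to the iterated integral of its rates, multiplied by $1+O(T)$. These estimates are uniform in the control. In particular,
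$$p_1=Tg_1+O(T^2).$$

No single firing produces the lumped jump $2\gamma$. If two firings produce it, then both are visible, and either both lie over $\hat r$ or neither does. A firing over $\hat r$ removes one molecule from $H$ and adds none to it. The pairs over $\hat r$ thus contribute
$$\iint_{0<t<t'<T}\sum_{A,A'\in H}\sigma_Au_A(t)\,\big(\sigma_{A'}-\mathbf 1_{A=A'}\big)u_{A'}(t')\,dt\,dt'=\frac{T^2}{2}(g_1^2-g_2),$$
where we used that the integrand is symmetric in $t$ and $t'$. Write the sum of the iterated integrals of the other pairs as $T^2R/2$, so that
$$p_2=\frac{T^2}{2}(g_1^2-g_2+R)+O(T^3).$$

The term $R$ does not involve the rates over $\hat r$, and it is nondecreasing in all other rates. It is therefore minimized by setting those rates to their lower bounds. Applying (1) to the second firing and then to the first shows that this minimum is a number $R_0(y)$ that depends only on $y$.

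Given $s$, put $c=z_s-(\underline u+\overline u)/2$, where $M=y_H$. Use the cost
$$K=K_0+2T^{-2}\,\mathbf 1_{\{y+2\gamma\}}-2cT^{-1}\,\mathbf 1_{\{y+\gamma\}},\qquad K_0=2|c|/T.$$
Then
$$\begin{aligned}\mathbb EJ-K_0&=g_1^2-g_2-2cg_1+R+O(T)\\&=(g_1-z_s)^2+\Delta+M\underline u\,\overline u-z_s^2+R+O(T).\end{aligned}$$
Taking the infimum over controls and letting $T\to0$ gives
$$V(\sigma)-K_0\ \longrightarrow\ \min_{G(\sigma|_H)}\big[(g_1-z_s)^2+\Delta\big]+M\underline u\,\overline u-z_s^2+R_0(y).$$
The cost and the last three terms depend on $\sigma$ only through $y$. By Step 1 and (3), indistinguishable states have the same subset sums on $H$.

*Step 3: counting.* Fix $N\ge1$. In each drained block, give the $i$-th species any of the $N$ counts in $[3^iN;3^iN+N)$. The resulting vector is superincreasing. In every other block, give one fixed species a count in $[0;N)$ and the remaining species the count $0$.

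This yields $N^\nu$ states of size $O(N)$. By Steps 1 and 2 and Proposition 3, no two of them are indistinguishable. So $\phi$ is injective on them, while it takes only $O(N^k)$ values there. Letting $N\to\infty$ gives $k\ge\nu$. ∎

### B. Deterministic Model

The *$n$-site network* of [1] has a ligand $B$ and a protein species $A_b$ for each $b\in\{0,1\}^n$. Its reactions are
$$A_b+B\xrightarrow{[\underline\alpha_a;\overline\alpha_a]}A_{b+e_i}\quad(b_i=0),\qquad A_b\xrightarrow{[\underline\alpha_d;\overline\alpha_d]}A_{b-e_i}+B\quad(b_i=1).$$
The block $\{B\}$ and the levels $H_j=\{A_b:|b|=j\}$ form a species equivalence. Write $y_B,y_0,\dots,y_n$ for the lumped coordinates. The total protein and the total ligand $\lambda(y)=y_B+\sum_jjy_j$ are conserved.

Let the initial protein concentrations $x\in\mathbb R_{\ge0}^{2^n}$ be known, and let the initial ligand dose $\beta$ be an unknown element of a compact set $D\subset\mathbb R_{\ge0}$. We apply Definition 4 to the values $V(\{x\}\times D)$, regarded as functions of $x$. If $D$ is a singleton, Proposition 1 shows that $x\mapsto(y_0,\dots,y_n)$ is sufficient.

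**Theorem 3 (Deterministic Lower Bound).** Consider the $n$-site network with $\underline\alpha_a<\overline\alpha_a$, and let $D$ contain at least three points. Then every continuous sufficient encoding $\phi:\mathbb R_{\ge0}^{2^n}\to\mathbb R^k$ has $k\ge2^n$.

In particular, the bound holds when $D$ is an arbitrarily short interval.

*Proof.* For $j<n$, let $G_j(x)$ be the set $G(x|_{H_j})$ for the interval $(n-j)[\underline\alpha_a;\overline\alpha_a]$. Put $y_{-1}=0$.

*Step 1: three doses reveal two moments.* Fix $x$, a level $j<n$ and a control. Let $u_b(t)$ be the sum of the association rates of $A_b$. The time averages of $u_b$ for $|b|=j$ define a point $(g_1,g_2)\in G_j(x)$. Let $z(\beta)=\sum_{i>j}y_i(T)$ be the final amount of protein above level $j$ under the dose $\beta$.

Two Picard iterations give, uniformly in the control,
$$v(T)=v(0)+\int_0^Tf(v(0),\alpha(t))\,dt+\iint_{0<t'<t<T}D_vf(v(0),\alpha(t))\,f(v(0),\alpha(t'))\,dt'dt+O(T^3).$$
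The protein part of $f$ at $(x,\beta)$ is $(\beta Q^+(t)+Q^-(t))x$, where the matrices $Q^+$ and $Q^-$ collect the associations and dissociations. The ligand part is affine in $\beta$.

In the protein coordinates, the first integrand is thus affine in $\beta$, with slope $Q^+(t)x$. The second has degree at most two in $\beta$, and the coefficient of $\beta^2$ is $Q^+(t)Q^+(t')x$. Moreover, for every vector $\xi$,
$$\sum_{|b|>j}(Q^+(t)\xi)_b=\sum_{|b|=j}u_b(t)\xi_b,\qquad(Q^+(t')x)_b=-u_b(t')x_b+\iota_b(t').$$
Here $\iota_b\ge0$ is the inflow from the level below, so $\sum_{|b|=j}\iota_b\le n\overline\alpha_ay_{j-1}$, where $y_{j-1}$ is the initial total of level $j-1$.

Fix distinct $\beta_1,\beta_2,\beta_3\in D$. The divided differences of $z$ at these points satisfy
$$\frac{z[\beta_1,\beta_2]}{T}=g_1+O(T),\qquad-\frac{2\,z[\beta_1,\beta_2,\beta_3]}{T^2}=g_2-\chi+O(T),\tag{4}$$
where the inflow term $\chi$ lies in $[0;(n\overline\alpha_a)^2y_{j-1}]$.

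*Step 2: indistinguishable states have nearby moment sets.* Let $x$ and $x'$ be indistinguishable. The costs $K=y_j^2$ with $T\to0$ show that they have the same level totals $y_j$. Put $\lambda_0=\sum_jjy_j$.

Fix a point of $G_j(x)$ and a constant control that realizes it. Let $p(\beta)$ be the lumped state reached at time $T$ from $(x,\beta)$ under this control. The function $p$ is smooth, and we extend it smoothly to $\mathbb R$. Consider the cost
$$K(y)=\big\|y-p\big(\lambda(y)-\lambda_0\big)\big\|_2^2.$$
Along every trajectory from $(x,\beta)$ or $(x',\beta)$ we have $\lambda-\lambda_0=\beta$. So $x$ has value $0$, and therefore $x'$ has value $0$ too. Hence one control takes $(x',\beta)$ to a lumped state within $T^3$ of $p(\beta)$, for all $\beta\in D$ at once.

Apply (4) to both $x$ and $x'$, and let $T\to0$. The chosen point lies within $(n\overline\alpha_a)^2y_{j-1}$ of $G_j(x')$. By symmetry, the Hausdorff distance satisfies
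$$\operatorname{dist}\big(G_j(x),G_j(x')\big)\le(n\overline\alpha_a)^2y_{j-1}\qquad(0\le j<n).\tag{5}$$

*Step 3: a topological argument.* The vectors that are superincreasing on every level form a nonempty open subset of $\mathbb R^{2^n}$. Choose a sphere $\mathbb S$ of dimension $2^n-1$ inside it. For $\delta>0$, define the scaling $(S_\delta\xi)_b=\delta^{n-|b|}\xi_b$.

Suppose that $k<2^n$. The Borsuk–Ulam theorem states that every continuous map from $\mathbb S$ to $\mathbb R^k$ identifies two antipodal points. So there are antipodal $\xi_\delta,\xi'_\delta\in\mathbb S$ with $\phi(S_\delta\xi_\delta)=\phi(S_\delta\xi'_\delta)$.

By Step 2, $\xi_\delta$ and $\xi'_\delta$ have the same level totals. For their scaled versions, the right-hand side of (5) is $O(\delta^{n-j+1})$. Dividing (5) by $\delta^{n-j}$ gives
$$\operatorname{dist}\big(G_j(\xi_\delta),G_j(\xi'_\delta)\big)=O(\delta).$$
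Let $\delta\to0$ along a sequence on which $\xi_\delta$ converges. We obtain antipodal points $\xi\ne\xi'$ with equal level totals and with $G_j(\xi)=G_j(\xi')$ for all $j<n$. By Proposition 3, they agree on these levels. They also agree on level $n$, which has only one species. This is a contradiction. ∎

## V. Case Studies

We apply the lower bounds to the two scalable families of [1].

### A. SIR Models over Networks

The vaccination model on a star with centre $1$ and $n$ locations has the controlled reactions $S_i\to R_i+V_i$, with interval $[0;1]$. Infection, recovery and loss of immunity have fixed rates. The model is regular, because the total of the $S_i$, $I_i$ and $R_i$ is conserved and no $V_i$ is a reactant.

Its species equivalence has seven blocks: three for the centre, three for the leaves, and one for all the $V_i$. Only the two lumped vaccination reactions change the last block, and each adds one molecule to it. They consume different species. Hence the block $\{S_2,\dots,S_n\}$ is drained, and Theorem 2 gives $k\ge n+5$.

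For the largest star in [1], seven species preserve the feedback values. A reduction covered by Theorem 2 needs at least $50005$ species to preserve the stochastic open-loop values.

### B. Protein-interaction Networks

The lumped $n$-site network has the dissociations $A_j\to A_{j-1}+B$ with intervals $j[\underline\alpha_d;\overline\alpha_d]$, together with the reverse reactions. The $n$ dissociation jumps are linearly independent. If $\underline\alpha_d<\overline\alpha_d$, every level $H_j$ with $j\ge1$ is therefore drained. The two remaining blocks are singletons, so Theorem 2 gives $k\ge2^n+1$. The identity map attains this bound, and it also attains the bound of Theorem 3.

The intervals $[9.95;10.05]$ and $[0.05;0.15]$ used in [1] satisfy the assumptions of both theorems. For $n=18$, lumping leaves $20$ species, whereas the stochastic open-loop values require all $262145$.

## VI. Conclusion

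Optimality-preserving lumping relies on the controller knowing the state. Without that knowledge, a bounded lumped network still brackets the open-loop value. The bracket cannot be narrowed in the stochastic model, or in the deterministic model with finitely many initial states, because hidden reactions can emulate feedback. For the $n$-site network, no encoding in the classes of Theorems 2 and 3 recovers any part of the exponential saving.

The lower bounds concern exact reductions that serve all initial states, as the reduction of [1] does. They do not exclude approximate reductions or reductions built for one initial state. They also do not show that the lumping error is large in the two case studies. We have not determined how large the hidden rates in Theorem 1 must be for a given accuracy, or whether two doses suffice in Theorem 3.

## VII. Proof of Proposition 2

*Proof.* Choose positive weights $\ell_C$ such that $\ell(y)=\sum_C\ell_Cy_C$ is injective on $\mathcal Y$. Scale them so that distinct values of $\ell$ on $\mathcal Y$ differ by at least $2$. Hidden reactions do not change $y$. We build the schedule from two operations, and in each of them all rates not mentioned are zero.

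*Move.* To move $\eta$ to $\eta'$, where exactly one of these labels is $*$, run $A^\eta\to A^{\eta'}$ at rate $1$ for all $A$. As the duration grows, this tends to the *ideal move*, which relabels every $\eta$ as $\eta'$.

*Test.* To test with return label $\omega$, run all reactions $A^*+C^\eta\to A^\omega+C^\eta$ for a time $s$. Use the rate $\ell_C$, except that the rate is $2\ell_A$ when $C^\eta=A^*$. In the deterministic model, the total flux from $A^*$ to $A^\omega$ is then $\ell(y)v_{A^*}$. In the stochastic model, the total rate is $(\ell(y)-\ell_A)\sigma_{A^*}$, since a molecule does not react with itself. There we also run $A^*\to A^\omega$ at rate $\ell_A$, which brings the total to $\ell(y)\sigma_{A^*}$.

For fixed $y$, both operations thus have first-order kinetics. In the stochastic model, the labels of the molecules evolve as independent Markov chains on $\Omega\cup\{*\}$. In the deterministic model, the concentrations $(v_{A^\eta})_\eta$ obey the forward equation of the same chain.

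The total amount of molecules is bounded on $\mathcal Y$. It therefore suffices to make this chain end in $\mu(y)$ with probability arbitrarily close to $1$, for every initial label and every $y\in\mathcal Y$. We first do so with ideal moves.

A *round* with target $\omega'$ performs the following for each $\omega\in\Omega\setminus\{\omega'\}$ in turn:

1. move $\omega$ to $*$;
2. test with return label $\omega$;
3. move $*$ to $\omega'$.

A starred molecule is still starred after a test with probability $e^{-s\ell(y)}$. A round therefore fixes the label $\omega'$. It changes any other label in $\Omega$ to $\omega'$ with probability $e^{-s\ell(y)}$, and otherwise leaves it unchanged.

The *stage* for $y'\in\mathcal Y$ consists of $N_{y'}=\lceil e^{s(\ell(y')+1)}\rceil$ rounds with target $\mu(y')$. There are two cases.

- If $\ell(y)\le\ell(y')$, the label differs from $\mu(y')$ after the stage with probability at most $(1-e^{-s\ell(y)})^{N_{y'}}\le\exp(-e^s)$.
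- If $\ell(y)>\ell(y')$, then $\ell(y)\ge\ell(y')+2$. The stage changes the label with probability at most $N_{y'}e^{-s\ell(y)}\le2e^{-s}$.

The schedule first moves $*$ to $o$. It then runs the stages for all $y'\in\mathcal Y$ in decreasing order of $\ell(y')$. Up to the errors above, the stage for $y'=y$ writes $\mu(y)$, and no later stage changes it. The final label is therefore $\mu(y)$ with probability at least
$$1-\exp(-e^s)-2|\mathcal Y|e^{-s},$$
which tends to $1$ as $s\to\infty$.

Fix a large $s$. The schedule contains finitely many ideal moves, so replacing them by sufficiently long real moves adds an arbitrarily small error. Finally, multiply all rates by the total duration and rescale time to $[0;1]$. ∎

## References

[1] K. G. Larsen, D. Toller, M. Tribastone, M. Tschaikowski, and A. Vandin, "Optimality-preserving reduction of chemical reaction networks," arXiv:2301.08553, 2023.

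[2] L. Cardelli, I. C. Pérez-Verona, M. Tribastone, M. Tschaikowski, A. Vandin, and T. Waizmann, "Exact maximal reduction of stochastic reaction networks by species lumping," *Bioinformatics*, vol. 37, 2021.

[3] L. Cardelli, R. Grosu, K. G. Larsen, M. Tribastone, M. Tschaikowski, and A. Vandin, "Algorithmic minimization of uncertain continuous-time Markov chains," *IEEE Trans. Automat. Contr.*, 2023.

[4] A. Jiménez-Pastor, D. Toller, M. Tribastone, M. Tschaikowski, and A. Vandin, "Proper lumping for positive bilinear control systems," arXiv:2312.08831, 2023.

[5] J. Eilertsen, V. G. Romanovski, S. Schnell, and S. Walcher, "Lumping of reaction networks: Generic and critical parameters," arXiv:2606.28895, 2026.

[6] W. Zhang, C. Hartmann, and M. von Kleist, "Optimal control of Markov jump processes: Asymptotic analysis, algorithms and applications to the modelling of chemical reaction systems," arXiv:1512.00216, 2015.

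[7] J.-S. Li and N. Khaneja, "Ensemble control of Bloch equations," *IEEE Trans. Automat. Contr.*, vol. 54, 2009.

[8] W. Hoeffding, "On the distribution of the number of successes in independent trials," *Ann. Math. Statist.*, vol. 27, 1956.

[9] R. A. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, vol. 63, 1989.

[10] T. M. Cover, "Hypothesis testing with finite statistics," *Ann. Math. Statist.*, vol. 40, 1969.

[11] J. Koplowitz, "Necessary and sufficient memory size for $m$-hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[12] L. D. Berkovitz, *Optimal Control Theory*. Springer, 1974.
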